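# Incremental Robust and Adaptive Planning Converges at a Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Adaptive Monte Carlo Planning (RAMCP) computes risk-sensitive Bayes-adaptive policies by playing a tree search against an adversary who perturbs the prior. Sharma, Harrison, Tsao and Pavone (2019) proved convergence in probability, without a rate, for RAMCP-F, which recomputes all tree values at every iteration. They left open whether the cheaper incremental version, RAMCP-I, converges. We prove that it does, almost surely and at a polynomial rate, provided the adversary breaks ties consistently. Without this proviso it can fail. For rational rewards and risk envelopes, the error after $k$ iterations is $\tilde O(k^{-1/(2M+2)})$, where $M$ is the number of models. The same bounds hold for RAMCP-F and for an adaptive version that simulates only two trajectories per model in each iteration.

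## 1 Introduction

A planner treating a new patient may know a short list of plausible models without knowing which one applies. It has to identify the model while acting, and it may have little reason to trust its prior. Sharma et al. (2019) address this by maximizing a coherent risk metric of the expected returns under the different models.

Their Theorem 2 states that RAMCP-F converges in probability to an optimal policy. It gives no guarantee after finitely many iterations. Moreover, each iteration simulates every action sequence and then runs dynamic programming over the entire tree. Their incremental variant avoids the dynamic programming and performs as well in their comparison. They list its analysis, and that of non-uniform tree sampling, as future work.

**Contributions.** First, we extend the convergence theorem to RAMCP-I and strengthen it to a finite-time bound that is uniform over all problems of a given size. Second, for rational data we obtain an exponent that depends only on the number of models. Third, we prove both bounds for importance-weighted search under adaptive tree policies. This reduces the simulator calls per iteration from at least $M|\mathcal A|^H$ to $2MH$. Finally, we show that our condition on ties cannot be dropped.

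## 2 Background

We consider finite state and action sets $\mathcal S,\mathcal A$, an initial state $s_0$, a horizon $H$, and rewards $R(s,a,s')\in[-1,1]$. The dynamics are one of $M$ kernels $T_1,\dots,T_M$, with prior $b_{\rm prior}$. Terminal states are treated as absorbing with zero reward.

**History-dependent policies.** Let $\mathcal H$ be the set of histories $h=(s_0,a_0,\dots,s_j)$ with $j<H$. We write $has'$ for an extension of $h$, and $R(has')$ for the reward of its last transition. We write $p_i(h)$ for the product of the $T_i$-probabilities of the transitions in $h$.

Let $\Pi$ be the finite set of deterministic policies $\pi:\mathcal H\to\mathcal A$, and let $v_\pi\in\mathbb R^M$ list the expected returns of $\pi$ in the $M$ models. Stochastic policies are equivalent to mixtures $\sigma$ over $\Pi$ (Kuhn 1953), and $v_\sigma$ is defined by linearity.

**Risk envelopes.** A polytopic coherent risk metric has the form $\rho(v)=\min_{b\in\mathcal B}\langle b,v\rangle$, where $\mathcal B$ is a polytope of beliefs (Artzner et al. 1999). We denote its vertex set by $\mathcal V$. For $\mathrm{CVaR}_\alpha$, it consists of the beliefs with $b\le b_{\rm prior}/\alpha$.

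## 3 Problem Statement

The goal is to attain $\rho^*=\max_\sigma\rho(v_\sigma)$. After $k$ iterations the planner has produced policies $\pi_0,\dots,\pi_{k-1}\in\Pi$, and it outputs their uniform mixture. Its error is

$$\mathrm{Err}_k=\rho^*-\rho\Big(\frac1k\sum_{t<k}v_{\pi_t}\Big).$$

By compactness, $\mathrm{Err}_k\to0$ exactly when the output converges to the set of optimal mixtures.

## 4 Approach

### 4.1 The Difficulty with Incremental Updates

RAMCP-F best responds to the average of the past beliefs, so it can be analyzed as fictitious play. RAMCP-I does not. It credits an action with the returns earned by past continuation policies, including their mistakes. If the belief changes often, the greedy choice at a deep node can be wrong at every iteration, and a good branch can look bad forever.

### 4.2 Counting Belief Switches

We prove that the belief cannot change often. Whenever the adversary leaves a belief and later returns to it, its regret strictly increases. The zero-sum structure makes these increases small on average, but for real-valued data a single increase can be arbitrarily small.

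We therefore write the regret gained on each return as a linear function of a lattice vector of transition counts, and induct on the dimension spanned by these vectors. This bounds the number of switches independently of the numerical data. Between switches, regret at every node grows at most at a square-root rate.

## 5 RAMCP Outline

### 5.1 Algorithm Overview

**Algorithm 1 (incremental search).** Set $U_0=0$ and $b_0=b_{\rm prior}$. For $t=0,1,\dots$:

1. Choose $\pi_t(h)\in\arg\max_aU_t(h,a)$ at every $h$. If $t\ge1$, choose $b_t\in\arg\min_{b\in\mathcal B}\langle b,\sum_{u<t}Y_u\rangle$.
2. For each model $i$, simulate to obtain weights $\lambda_t(i,has')$ with conditional mean $p_i(has')$. Also obtain the return $Y_t(i)$ of a trajectory of $\pi_t$ in model $i$.
3. Set $U_{t+1}=U_t+q_t$, where $q_t=0$ at depth $H$ and

$$q_t(h,a)=\sum_{s'}\Big[\sum_i b_t(i)\lambda_t(i,has')R(has')+q_t\big(has',\pi_t(has')\big)\Big].\tag{1}$$

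We consider three planners.

- **RAMCP-I** samples, for each model, a tree with one successor for every action at every node. The weight $\lambda_t(i,has')$ indicates membership in this tree, and $Y_t(i)$ is read along its greedy path. The running average stored by Sharma et al. is $U_t(h,a)$ times a positive factor independent of $a$.
- **RAMCP-F** uses the same samples, but obtains $\pi_t$ by dynamic programming on the accumulated weighted tree.
- **RAMCP-T** is our trajectory version of Algorithm 1. For each model it samples one trajectory from a tree policy. This policy may depend arbitrarily on earlier iterations, provided its probabilities are positive multiples of $1/m$ for a fixed integer $m$. Each prefix receives weight equal to the reciprocal of the product of its action probabilities, and all other weights are zero. A second trajectory gives $Y_t(i)$. One admissible tree policy is the UCT rule (Kocsis and Szepesvári 2006) mixed with uniform exploration at a fixed positive rational rate.

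Two conventions follow the appendix of Sharma et al.: the greedy policy is fixed at the start of an iteration, and the output is the uniform mixture. Their printed pseudocode instead tests greediness in a partly updated table and reports per-node action counts. We make no claim about those two implementation choices.

The agent may break ties in any way that depends only on the past. For the adversary we require the following.

**Assumption 1 (Consistent ties).** There is an ordering of $\mathcal V$ with the following property. For $t\ge1$, $b_t$ is a vertex, and if $b_t$ is still optimal at iteration $t+1$, then $b_{t+1}$ is no later than $b_t$ in the ordering.

This restricts only the linear programming solver. It holds if the solver returns the lexicographically largest solution, as sorting with ties broken by index does for CVaR. It also holds if the solver returns vertices and keeps the previous one whenever it remains optimal.

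We call $(|\mathcal S|,|\mathcal A|,H,M,|\mathcal V|)$, together with $m$ for RAMCP-T, the *size* of the problem.

**Theorem 1 (Finite-Time Convergence of RAMCP).** *Run RAMCP-I, RAMCP-T or RAMCP-F under Assumption 1, and let $\delta\in(0,1)$.*

*(a) There are $C,c>0$, depending only on the size, such that with probability at least $1-\delta$,*

$$\mathrm{Err}_k\le C\log(2k/\delta)\,k^{-c}\quad\text{for all }k\ge1.$$

*In particular, the output converges almost surely to the set of optimal policies.*

*(b) Suppose the rewards and the vertices of $\mathcal B$ are rational. The transition probabilities may be arbitrary. There is $C'$, depending on the instance, such that with probability at least $1-\delta$,*

$$\mathrm{Err}_k\le C'\big(1+\log(2k/\delta)\big)^{C'}k^{-1/(2M+2)}\quad\text{for all }k\ge1.$$

*(c) For RAMCP-F, part (a) holds without Assumption 1.*

Appendix A contains the proof. Part (c) adapts the classical argument of Robinson (1951). We include it so that Theorem 1 contains the earlier convergence theorem.

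## 6 Examples

### 6.1 Inconsistent Ties

**Proposition 2.** *Without Assumption 1, RAMCP-I can have $\mathrm{Err}_k=1/6$ for every $k$ on a deterministic problem with $M=H=|\mathcal A|=2$.*

*Proof.* At the root, action *stop* pays $1/3$ and ends the episode. Action *go* pays nothing and leads to the same history $h$ in both models. At $h$, action $j\in\{1,2\}$ leads to reward $1$ in model $j$ and to reward $0$ in the other model. Take the prior $(3/4,1/4)$ and $\mathrm{CVaR}_{1/4}$. Then $\mathcal B$ is the whole simplex and $\rho^*=1/2$.

Let $\pi_0$ choose *stop* at the root and action $2$ at $h$. For $t\ge1$, let $b_t$ put all mass on model $2$ when $t$ is odd, and on model $1$ when $t$ is even.

Then $U_t(h,1)-U_t(h,2)$ equals $1/2$ for odd $t$ and $-1/2$ for even $t\ge2$. The greedy action at $h$ therefore earns nothing after iteration $0$, and

$$U_t(s_0,\textit{go})=1/4<t/3=U_t(s_0,\textit{stop})\qquad(t\ge1).$$

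The agent always stops. Hence $\sum_{u<t}Y_u=(t/3,t/3)$, every $b_t$ is indeed optimal, and the error is $1/2-1/3$. ∎

### 6.2 Dependence on the Number of Models

No exponent independent of $M$ is possible in part (b). For each $j\ge2$, Abernethy, Lazarsfeld and Wibisono (2026, Theorem 1.1) give a rational skew-symmetric matrix of order $(j+1)^2-5$ on which fictitious play has duality gap $\Theta(k^{-1/j})$. After a prescribed common first action, all best responses are unique.

Rescale this matrix, and regard its rows as actions and its columns as deterministic models, with $H=1$ and the worst-case metric. Let $\pi_0$ be the prescribed action, and take a full-support prior close to the prescribed column. The unperturbed scores lie in a lattice, so a small perturbation of the first belief changes no best response. RAMCP-I then reproduces their trajectory. By symmetry, its error is half their gap.

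## 7 Related Work

The closest result is the theorem of Sharma et al. (2019), which rests on generalized weakened fictitious play (Leslie and Collins 2006). To our knowledge, the convergence of RAMCP-I has remained open. Later planners treat other objectives, including CVaR of the total return (Rigter, Lacerda and Hawes 2021), iterated CVaR (Pariente and Indelman 2026), and robust MDPs (Massas and Indelman 2026).

Exact fictitious play in an $n_1\times n_2$ game converges at rate $O(k^{-1/(n_1+n_2-2)})$ (Robinson 1951; Shapiro 1958). Our inductions over the strategies used in an interval descend from Robinson's. Tie-breaking affects the rate of fictitious play (Daskalakis and Pan 2014; Abernethy, Lai and Wibisono 2021), and the latter work also combines a monotone potential with a fixed tie order. For RAMCP-I, tie-breaking can decide whether convergence occurs at all. The observation that infrequent switching implies small regret goes back to Fudenberg and Levine (1995) and Monderer, Samet and Sela (1997). Our main step is to prove that switching is infrequent.

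Identity (2) below is the counterfactual regret decomposition of Zinkevich et al. (2007). The weights in RAMCP-T follow outcome sampling (Lanctot et al. 2009). Those methods replace greedy choices by regret matching and attain $O(k^{-1/2})$, which is faster than our rates. Their analysis needs a no-regret rule at every node, so it does not cover RAMCP.

Ju et al. (2024) propose a greedy counterfactual update close to (1) and argue for its convergence through Blackwell approachability. Proposition 2 shows that any proof for RAMCP-I must take ties into account.

## 8 Discussion & Conclusions

RAMCP needs neither full recomputation nor exhaustive action enumeration to converge at a polynomial rate. Consistent tie-breaking in its linear program is enough.

The exponent in part (a) is extremely small, the constants grow rapidly with the tree, and we do not claim that the exponent in part (b) is optimal. Three questions remain open: whether part (b) holds for irrational data, whether UCT converges without importance weights, and whether the incremental planner extends to continuous priors.

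## References

- Abernethy, J.; Lai, K. A.; Wibisono, A. 2021. Fast convergence of fictitious play for diagonal payoff matrices. *SODA*.
- Abernethy, J.; Lazarsfeld, J.; Wibisono, A. 2026. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.
- Artzner, P.; Delbaen, F.; Eber, J.-M.; Heath, D. 1999. Coherent measures of risk. *Mathematical Finance*.
- Daskalakis, C.; Pan, Q. 2014. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*.
- Fudenberg, D.; Levine, D. K. 1995. Consistency and cautious fictitious play. *Journal of Economic Dynamics and Control*.
- Ju, Q.; et al. 2024. Accelerating Nash equilibrium convergence in Monte Carlo settings through counterfactual value based fictitious play. *NeurIPS*.
- Kocsis, L.; Szepesvári, C. 2006. Bandit based Monte-Carlo planning. *ECML*.
- Kuhn, H. W. 1953. Extensive games and the problem of information. *Contributions to the Theory of Games II*.
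- Lanctot, M.; Waugh, K.; Zinkevich, M.; Bowling, M. 2009. Monte Carlo sampling for regret minimization in extensive games. *NeurIPS*.
- Leslie, D. S.; Collins, E. J. 2006. Generalised weakened fictitious play. *Games and Economic Behavior*.
- Massas, T.; Indelman, V. 2026. Scalable robust MCTS with anytime deterministic optimality guarantees. arXiv:2610.15461.
- Monderer, D.; Samet, D.; Sela, A. 1997. Belief affirming in learning processes. *Journal of Economic Theory*.
- Pariente, Y.; Indelman, V. 2026. Online risk-averse planning in POMDPs using iterated CVaR value function. arXiv:2601.20554.
- Rigter, M.; Lacerda, B.; Hawes, N. 2021. Risk-averse Bayes-adaptive reinforcement learning. *NeurIPS*.
- Robinson, J. 1951. An iterative method of solving a game. *Annals of Mathematics*.
- Shapiro, H. N. 1958. Note on a computation method in the theory of games. *Communications on Pure and Applied Mathematics*.
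- Sharma, A.; Harrison, J.; Tsao, M.; Pavone, M. 2019. Robust and adaptive planning under model uncertainty. arXiv:1901.02577.
- Zinkevich, M.; Johanson, M.; Bowling, M.; Piccione, C. 2007. Regret minimization in games with incomplete information. *NeurIPS*.

## Appendix A: Proof of Theorem 1

Unless stated otherwise, $C$ denotes a constant that depends only on the size and may change between lines. Assumption 1 is in force until the proof of part (c).

An interval $I=[t,t']$ has integer endpoints $1\le t<t'$. Its *times* are $t,\dots,t'$, its *iterations* are $t,\dots,t'-1$, and its length is $|I|=t'-t$. We write $\Delta_IX=X_{t'}-X_t$. When an interval is cut into pieces, adjacent pieces share an endpoint.

### A.1 Regrets and Sampling Error

Denote the adversary by $*$. For $h\in\mathcal H$, $a\in\mathcal A$ and $b\in\mathcal V$, define

$$\Phi_t(h,a)=\sum_{u<t}\big(q_u(h,a)-q_u(h,\pi_u(h))\big),\qquad \Phi_t(*,b)=\sum_{u<t}\langle b_u-b,Y_u\rangle .$$

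The regrets are $G_t(h)=\max_a\Phi_t(h,a)$ and $G_t(*)=\max_b\Phi_t(*,b)$. For $t\ge1$ these maxima are attained at $\pi_t(h)$ and $b_t$, whose entries do not change during iteration $t$. Hence all regrets are nondecreasing for $t\ge1$. All increments of $\Phi$ and $G$ are bounded by $C$.

Let $\mathcal H(h,\pi)$ consist of $h$ and those of its descendants in $\mathcal H$ whose actions from $h$ onward agree with $\pi$. Put

$$\hat v^h_t(\pi)_i=\sum_{h'\in\mathcal H(h,\pi)}\sum_{s'}\lambda_t\big(i,h'\pi(h')s'\big)\,R\big(h'\pi(h')s'\big),$$

$$\phi^h_t(\pi)=\sum_{h'\in\mathcal H(h,\pi)}\Phi_t(h',\pi(h')),\qquad E^h_t(\pi)=\sum_{h'\in\mathcal H(h,\pi)}G_t(h').$$

Then $\phi_t^h(\pi)\le E_t^h(\pi)$, with equality at $\pi=\pi_t$. Summing (1) over $\mathcal H(h,\pi)$, the continuation terms telescope and give

$$\phi^h_{t+1}(\pi)-\phi^h_t(\pi)=\langle b_t,\hat v^h_t(\pi)-\hat v^h_t(\pi_t)\rangle.\tag{2}$$

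**RAMCP-F fits this notation.** Its node weights are $W(h)=M\sum_{u<t}\sum_i b_u(i)\lambda_u(i,h)$, with $\lambda_u(i,s_0)=1$. Every action is expanded, so its empirical transition probabilities are $W(has')/W(h)$. Its dynamic program therefore reads

$$W(h)V(h)=\max_a\sum_{s'}W(has')\big(R(has')+V(has')\big),$$

where nodes of zero weight contribute nothing. By backward induction, $\pi_t$ maximizes $\sum_{u<t}\langle b_u,\hat v_u^{s_0}(\pi)\rangle$. We thus regard RAMCP-F as having the single decision node $s_0$, with action set $\Pi$ and $q_t(s_0,\pi)=\langle b_t,\hat v_t^{s_0}(\pi)\rangle$. The sums defining $\phi^{s_0}$ and $E^{s_0}$ then have one term, and all the properties above hold at that node.

**Profiles.** Let $Z=\Pi\times\mathcal V$ and $z_t=(\pi_t,b_t)$. Let $P(I)$ be the set of profiles occurring at the times of $I$. For $z=(\pi,b)$ put

$$\phi_t(z)=\Phi_t(*,b)+\phi^{s_0}_t(\pi),\qquad E_t(z)=G_t(*)+E^{s_0}_t(\pi),\qquad d_t=E_t-\phi_t .$$

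We extend functions on $Z$ linearly to combinations of profiles. The preceding facts give

$$d_t\ge0,\qquad d_t(z_t)=0,\qquad \Delta_IE(z)\ge\Delta_IG(*)\ge0,\tag{3}$$

$$d_t(z)\le C|I|\quad\text{for }t\in I,\ z\in P(I).\tag{4}$$

By (2), the conditional mean of $\phi_{t+1}(z)-\phi_t(z)$ is $\omega(z,z_t)$, where $\omega$ is the skew-symmetric kernel

$$\omega\big((\pi,b),(\pi',b')\big)=\langle b',v_\pi\rangle-\langle b,v_{\pi'}\rangle.$$

**Count vectors.** For a transition $e=(s,a,s')$, let $y_t(i,e)$ count its occurrences in the trajectory defining $Y_t(i)$. Let $\hat n^\pi_t(i,e)$ be the total $\lambda_t(i,\cdot)$-weight of the histories that agree with $\pi$ and end in $e$. Let $n^\pi(i,e)$ be the expected count of $e$ under $\pi$ in model $i$. The conditional means of $\hat n^\pi_t$ and $y_t$ are $n^\pi$ and $n^{\pi_t}$.

Let $D=|\mathcal V|M|\mathcal S|^2|\mathcal A|$, and let $\mathbf e_b$ denote the unit vectors of $\mathbb R^{\mathcal V}$. For $t\ge1$ and $z=(\pi,b)$, define vectors in $\mathbb R^D$ by

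$$\gamma(b',i,e)=b'(i)R(e),\qquad f_t(z)=\mathbf e_{b_t}\otimes(\hat n^\pi_t-\hat n^{\pi_t}_t)+(\mathbf e_{b_t}-\mathbf e_b)\otimes y_t .$$

They have three properties.

- By (2), $\phi_{t+1}(z)-\phi_t(z)=\langle\gamma,f_t(z)\rangle$.
- We have $\|f_t(z)\|\le C$ and $\kappa f_t(z)\in\mathbb Z^D$, where $\kappa=(m!)^H$ for RAMCP-T and $\kappa=1$ otherwise.
- The conditional mean of $f_t(z)$ is $\Omega(z,z_t)$, where $\Omega((\pi,b),(\pi',b'))=\mathbf e_{b'}\otimes n^\pi-\mathbf e_b\otimes n^{\pi'}$. This kernel is also skew-symmetric.

**Regular intervals.** Consider the increments of the entries of $\Phi$ and the coordinates of the vectors $f_t(z)$, each centered by its conditional mean. For $\Lambda\ge1$, call $I$ *regular* if, for every subinterval $J$, each of these sequences has sum at most $\sqrt{\Lambda|J|}$ in absolute value over the iterations of $J$. On a regular interval $J=[t,t']$,

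$$\Big|\Delta_J\phi(z)-\sum_{u=t}^{t'-1}\omega(z,z_u)\Big|\le C\sqrt{\Lambda|J|}.\tag{5}$$

There are at most $C$ such sequences, and they are martingale differences bounded by $C$. Take $\Lambda=C\log(2k/\delta)$ with $C$ large enough. By the Azuma–Hoeffding inequality and a union bound, $[1,k]$ is regular with probability at least $1-\delta/(2k^2)$. So with probability at least $1-\delta$ this holds for all $k\ge2$. The rest of the proof is deterministic.

### A.2 Belief Switches

Iteration $u$ is a *switch* if $b_{u+1}\ne b_u$. Let $N(I)$ be the number of switches in $I$.

**Lemma 3 (Returning to a Belief).** *If $J=[t,t']$ contains a switch and $b_t=b_{t'}$, then*

$$\Delta_JG(*)=\sum_{u=t}^{t'-1}\langle b_u-b_t,Y_u\rangle>0 .$$

*Proof.* The equality holds because $b_t$ attains the maximum at both endpoints. Suppose $G(*)$ were constant on $J$. Then each $b_u$ would remain optimal at time $u+1$. By Assumption 1, the beliefs could only move earlier in the ordering, so they could not leave $b_t$ and return. ∎

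**Lemma 4 (Switches Are Infrequent).** *Let $c=\frac12(4D+8)^{-(|Z|+D)}$. Every regular interval satisfies $N(I)\le C\Lambda|I|^{1-2c}$.*

*Proof.* A *loop at $z$* is an interval $J=[t,t']$ with $z_t=z_{t'}=z$. Its *vector* is $w=\sum_{u=t}^{t'-1}f_u(z)$, and its *gain* is

$$\langle\gamma,w\rangle=\Delta_J\phi(z)=\Delta_JE(z).$$

By (3) and Lemma 3, gains are nonnegative, and a loop containing a switch has positive gain.

Let $\mathcal L(I)$ be the span of the vectors of all loops in $I$. Put $c_j=(4D+8)^{-j}$. We prove by induction on $j$ that

$$|P(I)|+\dim\mathcal L(I)\le j\quad\Longrightarrow\quad N(I)\le C\Lambda|I|^{1-c_j}.$$

The case $j=0$ is vacuous, and $j=|Z|+D$ gives the lemma.

Let $L=|I|$, and let $\tau$ be the norm of the orthogonal projection of $\gamma$ onto $\mathcal L(I)$. If $\tau=0$, no loop in $I$ contains a switch. Profiles separated by a switch are then distinct, so $N(I)<|Z|$.

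Now suppose $\tau>0$. Let $n=\lceil L^{1/(4D+8)}\rceil$, and cut $I$ into at most $2L/n$ blocks of length at most $n$. Call a block $B$ *full* if $P(B)=P(I)$ and $\mathcal L(B)=\mathcal L(I)$. By induction, the number of switches in the other blocks is at most

$$(2L/n)\,C\Lambda n^{1-c_{j-1}}\le C\Lambda L^{1-c_j}.$$

It remains to bound the number $F$ of full blocks. Assume $F\ge1$.

*Each full block contains a loop of gain at least $\tau/(Cn^D)$.* Choose a basis of $\mathcal L(I)$ from the block's loop vectors, and multiply it by $\kappa$. The matrix with these columns is integral, so its Gram determinant is at least $1$. Its singular values are at most $Cn$, and hence the smallest is at least $1/(Cn^D)$. Some basis vector therefore has inner product with $\gamma$ of absolute value at least $\tau/(Cn^D)$. Since gains are nonnegative, this proves the claim.

Let $J$ be the smallest interval containing all full blocks. For $z\in P(I)$, let $m_z$ be the number of times $u\in J$ with $z_u=z$. Each time lies in at most two blocks, so $m_z\ge F/2$. Let $w_z$ be the vector of the loop between the first and last occurrences of $z$ in $J$, or zero if $z$ occurs only once.

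Since $E(z)$ is nondecreasing, $\langle\gamma,w_z\rangle$ is at least the total gain of any non-overlapping loops at $z$ in $J$. Taking one loop from each full block gives

$$\Big\langle\gamma,\sum_zm_zw_z\Big\rangle\ge\frac F2\cdot\frac{F\tau}{Cn^D}.\tag{6}$$

For an upper bound, note that every $z\in P(I)$ occurs within $n$ steps of each end of $J$. Regularity therefore gives

$$\Big\|w_z-\sum_{u\in J}\Omega(z,z_u)\Big\|\le C\big(n+\sqrt{\Lambda L}\big)\le C\sqrt{\Lambda L},$$

where the sum runs over the times of $J$. By skew-symmetry,

$$\sum_zm_z\sum_{u\in J}\Omega(z,z_u)=\sum_{u,u'\in J}\Omega(z_{u'},z_u)=0 .$$

Hence $\|\sum_zm_zw_z\|\le CL\sqrt{\Lambda L}$. This vector lies in $\mathcal L(I)$, so the left side of (6) is at most $C\tau L\sqrt{\Lambda L}$.

The factor $\tau$ cancels, leaving $F^2\le Cn^DL^{3/2}\Lambda^{1/2}$. The number of switches in full blocks is thus at most

$$Fn\le C\Lambda^{1/4}L^{3/4}n^{(D+2)/2}\le C\Lambda L^{7/8}.$$

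Since $c_j\le1/8$ for $j\ge1$, the induction is complete. ∎

### A.3 Tree Value Estimation

**Lemma 5 (Regret under a Fixed Belief).** *If $I$ is regular and $b_u=b$ at all its iterations, then $\Delta_IG(h)\le C\sqrt{\Lambda|I|}$ for every decision node $h$.*

*Proof.* Put $\varepsilon=\sqrt{\Lambda|I|}\ge1$. We induct upward from the deepest nodes, so assume the bound for all proper descendants of $h$. By monotonicity, their regrets grow by at most $C\varepsilon$ on every subinterval of $I$.

Let $g(\pi)$ be the conditional mean of $\langle b,\hat v^h_u(\pi)\rangle$, which does not depend on $u$. By (2), the increment of $\phi^h(\pi)$ at iteration $u$ has conditional mean $g(\pi)-g(\pi_u)$.

Take $J=[t,u]\subseteq I$. Since $\phi^h\le E^h$, with equality at the current policy,

$$\Delta_J\phi^h(\pi_t)-\Delta_J\phi^h(\pi_u)\le\Delta_JE^h(\pi_t)-\Delta_JE^h(\pi_u).$$

On the right, $\Delta_JG(h)$ cancels and only proper descendants remain. Regularity now gives

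$$(u-t)\big(g(\pi_t)-g(\pi_u)\big)\le C\varepsilon.\tag{7}$$

Next take $J=[t,t']\subseteq I$ with $\pi_t=\pi_{t'}=\pi$. Then

$$\Delta_JG(h)\le\Delta_JE^h(\pi)=\Delta_J\phi^h(\pi)\le\sum_{u=t}^{t'-1}\big(g(\pi)-g(\pi_u)\big)+C\varepsilon .$$

A policy $\pi'\ne\pi$ whose last occurrence in this sum is at $u$ occurs at most $u-t$ times. By (7), it contributes at most $C\varepsilon$. Since $|\Pi|\le C$, we obtain $\Delta_JG(h)\le C\varepsilon$.

Finally, start at the left end of $I$, jump to the last occurrence in $I$ of the current policy, take one more step, and repeat. This cuts $I$ into at most $|\Pi|$ intervals of the preceding kind and at most $|\Pi|$ single iterations. Summing proves the lemma. ∎

A regular interval splits into at most $N(I)+1$ stretches of constant belief, and $G(*)$ changes only at switches. Lemma 5, Cauchy–Schwarz and Lemma 4 therefore give, for every $z\in Z$,

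$$0\le\Delta_IE(z)\le C\sqrt{\Lambda|I|\,(N(I)+1)}\le C\Lambda|I|^{1-c}.\tag{8}$$

### A.4 An Exponent Depending Only on the Number of Models

In this subsection $[1,k]$ is regular, $\Lambda\ge\log(2k)$, and all intervals lie in $[1,k]$. Constants may depend on the instance. The notation $\tilde O$ hides such a constant and a fixed power of $\Lambda$.

A *center* of $P\subseteq Z$ is a probability vector $\mu$ on $P$ with $\omega(\mu,z)=0$ for all $z\in P$. An interval $I$ is *balanced* if $P(I)$ has a center. Its *rank* is the rank of the matrix $\omega$ on $P(I)\times P(I)$, which is even by skew-symmetry.

A balanced interval has rank at most $2(M-1)$. Indeed, let $\bar v$ and $\bar b$ be the means of $v_\pi$ and $b$ under a center $\mu$. On $P(I)$,

$$\omega(z,z')=\omega(z-\mu,z'-\mu)=\langle b'-\bar b,\,v_\pi-\bar v\rangle-\langle b-\bar b,\,v_{\pi'}-\bar v\rangle .$$

Differences of beliefs span at most $M-1$ dimensions, so each term has rank at most $M-1$.

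**Lemma 6 (Balanced Decomposition).** *Every interval can be cut into $\tilde O(1)$ pieces, each of which is balanced or a single iteration.*

*Proof.* We induct on $|P(I)|$. If $I$ is balanced, which includes the case $|P(I)|=1$, there is nothing to prove.

Otherwise, zero is not in the convex hull of the columns of $\omega$ restricted to $P(I)$. By separation, there is $\nu\in\mathbb R^{P(I)}$ with $\omega(\nu,z)\ge1$ for all $z\in P(I)$. We fix one such $\nu$ for each of the finitely many sets without a center. By (5) and (8), every $J\subseteq I$ satisfies

$$\Delta_Jd(\nu)\le-|J|+C\Lambda|J|^{1-c}\le-|J|/2+K\tag{9}$$

for some $K=\tilde O(1)$ independent of $J$.

Let $t_0\in I$ minimize $|d_t(\nu)|$. Suppose $B\subseteq I$ has $P(B)=P(I)$, and let $t\in B$. By (4), $|d_{t_0}(\nu)|\le|d_t(\nu)|\le C|B|$. Then (9) gives $|t-t_0|\le C_1|B|+2K$ for a constant $C_1$.

Move outward from $t_0$ in both directions. Use single iterations until the distance $x$ from $t_0$ reaches $4K+8C_1$. From then on use pieces of length $\lfloor x/(4C_1)\rfloor$, truncated at the ends of $I$. The distance grows geometrically, so there are $O(\log k)$ pieces of the second kind. Each has $C_1|B|+2K<x$, and hence $P(B)\subsetneq P(I)$. Applying the induction hypothesis to them completes the proof. ∎

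**Lemma 7 (The Adversary's Regret).** *If $I$ is balanced with rank at most $2r$, then $\Delta_IG(*)=\tilde O\big(|I|^{(r+1)/(r+2)}\big)$.*

*Proof.* Let $L=|I|$. If $r=0$, then $\omega$ vanishes on $P(I)$. Let $z$ be the profile at the right endpoint of $I$. By (3) and (5),

$$\Delta_IG(*)\le\Delta_IE(z)\le\Delta_I\phi(z)\le C\sqrt{\Lambda L}.$$

For $r\ge1$, let $\ell=\lceil L^{(r+1)/(r+2)}\rceil$. Cut $I$ into at most $2L/\ell$ blocks of length at most $\ell$, and apply Lemma 6 to each block. By induction on $r$, the single iterations and the balanced pieces of rank at most $2r-2$ contribute

$$\tilde O\big((L/\ell)\,\ell^{r/(r+1)}\big)=\tilde O\big(L^{(r+1)/(r+2)}\big).$$

The remaining pieces are balanced and have rank $2r$. Group them by their profile set $P'$. Fix one group and a center $\mu$ of $P'$. The columns indexed by $P'$ have rank at least $2r$, so they span all columns of $\omega$ on $P(I)\times P(I)$. Hence $\omega(\mu,z)=0$ for every $z\in P(I)$.

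Let $J=[t,t']$ be the smallest interval containing the group. By monotonicity, the group contributes at most $\Delta_JG(*)$. Using (3), (5), and (4) on the last piece of the group,

$$\Delta_JG(*)\le\Delta_JE(\mu)\le\Delta_J\phi(\mu)+d_{t'}(\mu)\le C\sqrt{\Lambda L}+C\ell .$$

There are at most $2^{|Z|}$ groups, which proves the claim. ∎

### A.5 Proof of Theorem 1

The case $k=1$ is absorbed in the constants. Let $k\ge2$ and $I=[1,k]$, and work on the regularity event of Section A.1.

Since $b_t\in\mathcal B$ for $t\ge1$, an optimal mixture earns at least $\rho^*$ against each such $b_t$. Returns lie in $[-H,H]$, so

$$k\,\mathrm{Err}_k\le2H+\max_{z\in Z}\sum_{t=1}^{k-1}\omega(z,z_t).$$

Using (5), $d_k\ge0$ and $d_1\le C$, we obtain

$$k\,\mathrm{Err}_k\le\max_{z\in Z}\Delta_IE(z)+C\sqrt{\Lambda k}.\tag{10}$$

*Part (a).* Combining (8) and (10) gives $\mathrm{Err}_k\le C\Lambda k^{-c}$. The planner does not depend on $\delta$, so letting $\delta\to0$ gives almost sure convergence.

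*Part (b).* Lemmas 6 and 7, with $r=M-1$, give $\Delta_IG(*)=\tilde O(k^{M/(M+1)})$.

By rationality, every number $\langle b-b',Y_u\rangle$ with $b,b'\in\mathcal V$ lies in $\eta\mathbb Z$ for a fixed $\eta>0$. Within any $|\mathcal V|$ consecutive switches some vertex is visited twice. By Lemma 3, $G(*)$ grows by at least $\eta$ over these switches. Hence

$$N(I)\le|\mathcal V|\big(1+\Delta_IG(*)/\eta\big)=\tilde O\big(k^{M/(M+1)}\big).$$

The middle bound in (8), together with (10), now gives

$$\mathrm{Err}_k\le C\sqrt{\Lambda(N(I)+1)/k}=\tilde O\big(k^{-1/(2M+2)}\big).$$

*Part (c).* For RAMCP-F, $E_t(z)=\max_{z'}\phi_t(z')$ does not depend on $z$, and we write it as $E_t$. Any optimal $b_t$ is a mixture of optimal vertices, so $z_t$ is a mixture of maximizers of $\phi_t$. Redefine $P(J)$ as the set of profiles that maximize $\phi_t$ at some time $t\in J$, and omit the vectors $f_t$ from the definition of regularity. Statements (3), (4), (5) and (10) remain valid.

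We show by induction on $j\ge1$ that a regular interval $J$ of length $L$ with $|P(J)|\le j$ satisfies

$$\Delta_JE\le C\sqrt\Lambda\,L^{j/(j+1)}.$$

Cut $J$ into at most $2L/\ell$ blocks of length at most $\ell=\lceil L^{j/(j+1)}\rceil$. Blocks with $P(B)\ne P(J)$ do not exist when $j=1$. For $j>1$, by induction they contribute at most $C\sqrt\Lambda\,L\ell^{-1/j}$, which is within the claimed bound.

If there are other blocks, let $J'$ run from the start of $J$ to the end $t'$ of the last of them. Let $\bar z$ be the average profile over the iterations of $J'$. Since $\omega(\bar z,\bar z)=0$, statements (3)–(5) give

$$\Delta_{J'}E\le\Delta_{J'}\phi(\bar z)+d_{t'}(\bar z)\le C\sqrt{\Lambda L}+C\ell .$$

This completes the induction. Taking $j=|Z|$ and applying (10) gives $\mathrm{Err}_k\le C\sqrt\Lambda\,k^{-1/(|Z|+1)}$, which implies the bound in part (a). ∎
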